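\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}

\newtheorem{proposition}{Proposition}

\title{Compression as an Incentive Scheme\\for Unmonitored Data Production and Sharing\\over Peer-to-Peer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Incentive schemes for peer-to-peer (P2P) networks usually treat peers according to their measured contributions, but the effort behind a piece of data is hard to measure. We show that efficient production can be induced without measuring it, by changing the form in which content is shared. In our model, content consists of random readings of many items with known statistics. Peers have strictly concave benefits, would produce a positive amount on their own, and choose how much to produce before they download. Their client software faithfully shares Slepian--Wolf hashes of what they have produced. No payment is made, no contribution is inspected, and the game is played once. Up to an error that vanishes as the number of items grows, we prove that
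1) if peers have common costs and it is efficient for all of them to consume all content, every utility profile in the core can be secured by a code whose packets are open to everyone;
2) with arbitrary linear costs, the utilities of every allocation that all peers strictly prefer to autarky can be secured by packets addressed to individual peers; and
3) if peers are identical and upload is free, a code that does not depend on their utility function secures the cooperative optimum at every equilibrium.
In 1) and 2) the designer knows the utility functions, and the guarantee holds at every strategy profile that survives iterated strict dominance. In contrast, uncoded sharing that ignores contributions is bounded away from efficiency even for identical peers.
\end{abstract}

\begin{IEEEkeywords}
Core, distributed source coding, free riding, game theory, incentives, peer-to-peer networks.
\end{IEEEkeywords}

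\section{Introduction}

Data are costly to collect and cheap to copy. Investors who study companies, hospitals that record outcomes, and sensors that observe a scene can all gain by pooling their observations over a peer-to-peer (P2P) network. The free-rider problem arises twice in such a network. A peer may decline to upload, and it may decline to produce anything worth uploading. The first problem is visible, since traffic can be counted. The second is hidden, since a fabricated record occupies as many bits as a genuine one.

Park and van der Schaar \cite{park} separate the two problems in their content production and sharing (CPS) game. For identical peers, they obtain efficiency from cooperative agreements, payments, repeated interaction, and intervention. Each of these schemes acts on the amount of content that a peer supplies. They also study enforced full sharing, under which a peer shares whatever it happens to produce. This is the only one of their five schemes that does not prescribe or reward an amount, and it is the only inefficient one. Downloaded content substitutes for produced content, so the whole network produces less than a single peer would in isolation.

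Contribution rules for file sharing \cite{antoniadis} and recent mechanisms for data exchange \cite{karimireddy}, \cite{hakim} likewise take contributions to be measurable. Work that allows fabrication measures contributions statistically. In \cite{chen}, a trusted center compares each submission with the others and corrupts the data that it returns accordingly. For normal mean estimation by identical agents, this mechanism has an equilibrium within a factor of two of the optimum. For $N$ agents with different costs, \cite{clinton} obtains a factor of $O(\sqrt N)$ and shows that this order is unavoidable in that model. We ask whether production can be made efficient when nobody evaluates contributions at all.

In this paper, we give a positive answer for content that consists of random readings of a large number of items whose statistics are known. This class is modeled on the two examples of \cite{park}, financial data and randomly drawn files. It differs from the setting of \cite{chen}, \cite{clinton}, where no prior is known, so our results do not conflict with the lower bound of \cite{clinton}.

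The idea is to use the redundancy among readings. Cut everyone's content into small pieces, arrange the pieces in a chain, and compress each piece to the length needed by a receiver that knows the earlier ones. By the Slepian--Wolf theorem \cite{slepian}, a sender can do this without seeing those pieces. A peer that has produced its own part decodes the chain from beginning to end. A peer that has not is short of side information, and we show that the rest of the chain is then useless to it. Compression thus turns the content of others from a substitute for production into a complement. Compressing slightly more makes each peer want to stay a little ahead of the others, which removes the equilibria with low production.

\begin{table}
\caption{Schemes that neither measure nor reward production. All assume that sharing is enforced. The last three hold in the limit of many items and require knowledge of the statistics of content.}
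\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Scheme & Peers & Designer knows utilities & Outcome & Prop. \\
\hline \hline
Uncoded sharing & Identical & Allowed & Inefficient & 1 \\
\hline
Public code & Common costs, full consumption efficient & Yes & Any point of the core & 4 \\
\hline
Universal public code & Identical, free upload & No & Cooperative optimum & 5 \\
\hline
Addressed code & Heterogeneous & Yes & Any point above autarky & 6 \\
\hline
\end{tabular}
\end{table}

Table I lists the results. The main one is Proposition 4. For peers with different benefits and common costs, all of whom should consume all content, every point of the core is secured by iterated strict dominance although every packet is open to every peer. Proposition 6 shows that, with addressed packets, a single play secures all the utilities that \cite{park} supports by infinite repetition with observed sharing, and it does so for heterogeneous peers. Throughout, the benchmark is the CPS game, in which content is transferred without compression.

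The coding tools that we use are classical. Interleaving pieces of several sources is source splitting \cite{rimoldi}. That short hashes look like noise is the leftover hash lemma \cite{ill}, whose version for several sources appears in \cite{wullschleger}, \cite{yassaee}. Public messages that are useful only to holders of correlated data underlie secret key agreement \cite{csiszar} and fuzzy extractors \cite{dodis}, and \cite{madiman} relates compression rates to cores of games. These works take the data as given. On the economic side, hidden effort causes inefficiency in smooth partnerships \cite{holmstrom} but need not when efforts are perfect complements \cite{legros}, \cite{vislie}. Signals can be complements as well as substitutes \cite{borgers}, chains of dominance arguments yield unique implementation \cite{winter}, and gradual observed contributions are related to the core \cite{matthews}. Our contribution is to create the required complementarity by coding, to show that no decoding strategy circumvents it, and to identify allocations that it secures.

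Section II presents the model, and Section III shows that uncoded sharing fails. Section IV introduces codes and determines what a peer can extract from them. Sections V and VI study public and addressed codes. Section VII gives a numerical example, and Section VIII concludes. The longer proofs are in the appendices.

\section{Model}

There are $N \geq 2$ peers and $M$ items. The states $\theta_1, \ldots, \theta_M$ of the items are independent and identically distributed on a finite set. A \emph{reading} of item $m$ is a string of $b$ bits with distribution $W(\cdot|\theta_m)$. Readings are independent given the states. The distribution of states and $W$ are commonly known.

Peers draw items at random, as in \cite[App. A]{park}. For each peer and each item there is an independent Poisson process of unit rate on $(0,\infty)$, each point of which carries a reading of that item. Peer $i$ chooses a production level $x_i \in \{0, 1/M, 2/M, \ldots\}$ and obtains the readings at its points in $(0,x_i]$. One unit of content is thus $M$ readings on average, or $Mb$ bits. We call the Poisson processes without their readings the \emph{labels}. They say which items the draws concern, and they exist whether or not the readings are obtained. Labels are free. They are available to all peers when content is used, but not when production and download are chosen.

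Peer $i$ uses content to choose an action from a finite set for each item. Action $a$ on item $m$ pays $g_i(a,\theta_m)$, and the \emph{benefit} of the peer is its expected payoff averaged over items. Let $f_i(c)$ be the highest expected payoff on one item given a Poisson number of readings with mean $c$, normalized so that $f_i(0)=0$. The function $f_i$ is smooth, bounded, and nondecreasing. The costs of producing, downloading, and uploading one unit are $\kappa_i$, $\delta_i \geq 0$, and $\sigma_i \geq 0$. As in \cite{park}, we assume throughout that
\begin{align*}
f_i \textrm{ is strictly concave} \quad \textrm{and} \quad f_i'(0) > \kappa_i > \delta_i + \sigma_i.
\end{align*}

Two examples satisfy the concavity assumption. In the \emph{file model}, a state is a uniformly distributed file of $b$ bits, a reading reveals it, and a peer is paid for naming it. Then $f_i(c)$ is proportional to $1-e^{-c}$. In the \emph{forecast model}, a state is a fair bit, a reading is wrong with probability $p<1/2$, and a correct guess pays one. Then $f_i'(c)$ equals $1/2-p$ times the probability of a tie among the readings. This probability is $e^{-c}I_0(2c\sqrt{p(1-p)})$, where $I_0$ is the modified Bessel function, and it decreases in $c$.

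An \emph{allocation} of the CPS game consists of real production levels $x_i \geq 0$ and amounts $z_{ij} \in [0,x_j]$ that peer $i$ downloads from peer $j \neq i$. With $d_i \triangleq \sum_{j \neq i} z_{ij}$ and $u_i \triangleq \sum_{j \neq i} z_{ji}$, it gives peer $i$ the utility
\begin{align*}
v_i = f_i(x_i+d_i) - \kappa_i x_i - \delta_i d_i - \sigma_i u_i.
\end{align*}
Let $f_i^*(\alpha) \triangleq \max_{x \geq 0} \{f_i(x)-\alpha x\}$. In autarky, peer $i$ produces an amount $\hat{x}_i>0$ and obtains $f_i^*(\kappa_i)$. For identical peers, let $\beta \triangleq [\kappa+(N-1)(\delta+\sigma)]/N < \kappa$. The largest total utility is then $Nf^*(\beta)$, and it is attained when everyone consumes the total production $X^*$ given by $f'(X^*)=\beta$ \cite[Prop. 2]{park}.

Finally, we need a measure of redundancy. Let $H_n$ be the joint entropy in bits of $n$ readings of one item, and define
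\begin{align*}
h(c) \triangleq \frac{1}{b} \sum_{n \geq 0} e^{-c} \frac{c^n}{n!} H_n.
\end{align*}
For a peer that holds $c$ units of content, $e$ further units carry $h(c+e)-h(c)$ units of new information. Appendix A shows that $0<h' \leq 1$ and $h''<0$.

\section{Uncoded Sharing}

We first show that the failure of enforced full sharing cannot be repaired by rearranging who receives whose content. Call a scheme for the CPS game \emph{blind} if it makes no payments, leaves costs unchanged, and has the following property: a peer that lowers its production can download the same amount as before and uploads no more than before. The scheme may use lotteries and may reveal their outcomes in any way. Examples include delivering all produced content, or fixed fractions of it, along any fixed or random overlay.

\begin{proposition}
For identical peers, there is $\epsilon>0$ such that expected total utility is at most $Nf^*(\beta)-\epsilon$ at every Nash equilibrium of every blind scheme.
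\end{proposition}

\begin{IEEEproof}
Let $c_i = x_i+d_i$ and $X=\sum_i x_i$, which may be random. Peer $i$ cannot gain by scaling down its production while keeping its downloads, so $E[x_i(f'(c_i)-\kappa)] \geq 0$. Total utility equals
\begin{align*}
\sum_{i=1}^N [f(c_i)-\beta c_i] - \frac{\kappa-\delta-\sigma}{N} \sum_{i=1}^N (X-c_i),
\end{align*}
and $c_i \leq X$. Suppose that its expectation tends to $Nf^*(\beta)$ along a sequence of equilibria. The function $f(c)-\beta c$ is strictly concave with its maximum at $X^*$, so each $c_i$ converges in mean to $X^*$, and hence so does $X$. Since $f'$ is bounded and continuous and $x_i \leq X$, it follows that $\sum_i E[x_i(f'(c_i)-\kappa)]$ tends to $(\beta-\kappa)X^*<0$, a contradiction.
\end{IEEEproof}

\section{Coded Sharing}

\subsection{Codes and the Coded Game}

A \emph{piece} of peer $j$ is the list of its readings in an interval $(y,y']$, and its \emph{size} is $y'-y>0$. A \emph{layout} is a finite collection of packets. Packet $p$ is described by a piece of size $e_p$, a set of receivers other than the sender, and a \emph{depth} $w_p \geq 0$. The pieces offered to any one receiver are disjoint. A \emph{code} assigns to each packet a binary matrix with
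\begin{align*}
\lfloor M b \, e_p h'(w_p) \rfloor
\end{align*}
rows and infinitely many columns. If the sender has produced at least $y'$, the packet is \emph{complete} and equals the product, modulo two, of this matrix with the piece padded with zeros. Otherwise it consists of zeros. Informally, a packet is just long enough for a receiver that already holds $w_p$ units of content. Since $h' \leq 1$, it occupies at most $e_p$ units. A code is \emph{public} if every packet is offered to all other peers.

In the \emph{coded game}, a strategy of a peer consists of a production level, the length of an initial segment to download from each packet offered to it, and a rule that maps the labels, its own readings, and the downloaded bits to actions. There is no limit on computation. Transferring $Mb$ bits counts as one unit of download and upload. The upload cost of a peer does not depend on its own strategy, so its incentives are governed by its \emph{net benefit}, defined as its benefit minus its production and download costs.

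\emph{Remark.} As under enforced full sharing, we assume that the client forms packets faithfully and serves requests. The client need not be able to recognize genuine readings. Packet lengths are fixed, and the utility of a peer does not depend on what its own packets contain. The assumption of faithful encoding therefore only resolves an indifference. If peers could falsify their packets, every equilibrium of the coded game would remain an equilibrium, although inefficient ones would also appear.

In each \emph{round of deletion}, we remove a strategy if some other strategy does strictly better against all remaining strategy profiles of the other peers. Strategies played in a pure or mixed Nash equilibrium survive every round. An equilibrium exists by Kakutani's theorem. Indeed, only finitely many combinations of production and download are undominated, and the value of each, under the best rule for actions, is continuous in the others' distributions over such combinations.

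We say that a class of codes \emph{secures} an allocation with production levels $x_i^o$ and utilities $v_i^o$ if for every $\epsilon>0$ there is a number of rounds with the following property. For all sufficiently large $M$, the class contains a code under which, at every strategy profile that survives these rounds, each peer $i$ produces at least $x_i^o-\epsilon$ and has utility at least $v_i^o-\epsilon$.

\subsection{What a Peer Can Extract}

List the packets offered to peer $i$ as $1,\ldots,n$, and let $E_l \triangleq e_1+\cdots+e_l$, with $E_0=0$. The \emph{threshold} of packet $l$ is $\tau_l \triangleq w_l-E_{l-1}$. It is the production needed to reach the depth of that packet after decoding the earlier ones. A layout is \emph{ordered} if each receiver has a list with $0 \leq \tau_1 \leq \cdots \leq \tau_n$. Let $D_i(x)$ be the total size of the pieces in the list of peer $i$ whose thresholds are at most $x$, and define
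\begin{align*}
\Phi_i(x,d) &\triangleq f_i(x+d) - \kappa_i x - \delta_i [h(x+d)-h(x)],\\
\Psi_i(x,D) &\triangleq \max_{0 \leq d \leq D} \Phi_i(x,d).
\end{align*}
Both functions are Lipschitz in each argument with constant $L \triangleq \max_i \{f_i'(0)+\kappa_i+\delta_i\}$. The bracketed term is at most $d$.

\begin{proposition}
Fix $\bar{x}>0$ and an ordered layout whose pieces have size at most $\xi$. There exist codes with this layout, one for each $M$, and numbers $\epsilon_M \rightarrow 0$, all independent of payoffs and costs, with the following property. If $\epsilon_M/\xi$ is below a positive constant that depends only on the utility functions, then for every peer $i$ and every $x \in [0,\bar{x}]$:\\
(i) Whatever the other peers do, every strategy with production $x$ has net benefit at most
\begin{align*}
\Psi_i(x+3\xi, D_i(x+3\xi)) + 4L\xi.
\end{align*}
(ii) If $l=0$ or $\tau_l \leq x$, some strategy has net benefit at least $\Psi_i(x,E_l)-4L\xi$ whenever packets $1,\ldots,l$ are complete.
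\end{proposition}

The proof is in Appendix B. Part (ii) is successive Slepian--Wolf decoding. Part (i) rules out all shortcuts, including decoding several packets jointly, downloading parts of packets, and using undecoded bits to improve a guess. Together they say that peer $i$ behaves as if a monitor observed its production $x$ and granted it access to $D_i(x)$ units of content.

\section{Public Codes}

A \emph{path} is a vector of nondecreasing functions $s_1,\ldots,s_N$ on $\mathbb{R}_+$ with $s_i(0)=0$ and $\sum_i s_i(t)=t$. It assigns to peer $i$ the amount $s_i(t)$ out of the first $t$ units of content. Each $s_i$ is Lipschitz with $0 \leq s_i' \leq 1$.

Choose a \emph{lead} $\eta$ such that $1/\eta$ is a multiple of four, and let $\xi \triangleq \eta^2$. The \emph{chain layout} of length $\bar{T}$ has one step for each $k \geq 1$ with $k\xi \leq \bar{T}$. In step $k$, each peer $j$ contributes the piece $(s_j((k-1)\xi), s_j(k\xi)]$ unless this interval is empty. Pieces are arranged by step, and by sender within a step. The depth of a packet is $\eta$ plus the total size of all earlier pieces, and every packet is public.

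Although the packets are the same for all receivers, their thresholds are not. For peer $i$, the threshold of a packet is $\eta$ plus the total size of the earlier pieces \emph{of peer $i$ itself}. Hence the layout is ordered, and the thresholds in step $k$ lie between $\eta+s_i((k-1)\xi)$ and $\eta+s_i(k\xi)$. In effect, peer $i$ faces the personalized price $s_i'(t)$, payable in production.

\begin{proposition}
Suppose that, for some $T>0$ and $\gamma>0$, a path satisfies
\begin{align} \label{eq:slope}
f_i'(t) \geq \delta_i + (\kappa_i-\delta_i) s_i'(t) + 2\gamma
\end{align}
for all $i$ and almost all $t \in [0,T]$. Let $T_\eta$ be the largest multiple of $\eta/4$ not exceeding $T-\eta$. For all sufficiently small $\eta$, the following holds for every chain layout of length at least $T_\eta$ and every code that satisfies the bounds of Proposition 2 with $\bar{x} \geq T$. After $4T_\eta/\eta$ rounds of deletion, every peer $i$ produces at least $s_i(T_\eta)$ and has a strategy whose net benefit against all remaining profiles is at least
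\begin{align} \label{eq:guar}
f_i(T_\eta) - \kappa_i s_i(T_\eta) - \delta_i [T_\eta - s_i(T_\eta)] - 2L\eta.
\end{align}
\end{proposition}

\begin{IEEEproof}
Take $\eta \leq 1/12$ with $\eta < \hat{x}_i$ for all $i$. For $t \in [0,T_\eta]$, let
\begin{align*}
J_i(t) \triangleq \Phi_i(\eta+s_i(t), t-s_i(t)) = \Psi_i(\eta+s_i(t), t-s_i(t)).
\end{align*}
The equality holds because \eqref{eq:slope} gives $f_i' \geq \delta_i \geq \delta_i h'$ on $[0,T]$. Since $h'(\eta+s_i(t)) \geq h'(\eta+t)$ and $h' \leq 1$, we have almost everywhere
\begin{align} \label{eq:J}
J_i'(t) \geq f_i'(t+\eta) - \kappa_i s_i'(t) - \delta_i [1-s_i'(t)] \geq \gamma
\end{align}
for small $\eta$. We use two bounds, in which $t \leq T_\eta$ is a multiple of $\xi$.

(a) If every other peer $j$ produces at least $s_j(t)$, then peer $i$ can obtain $J_i(t)-4L\xi$. This is Proposition 2(ii) applied to the first $t/\xi$ steps.

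(b) If peer $i$ produces $x$ and $y \triangleq x+3\xi < \eta+s_i(t)$, then it obtains at most $J_i(t)+5L\xi$. To see this, let $t' \leq t$ be the smallest nonnegative multiple of $\xi$ with $y<\eta+s_i(t')$. If $t'=0$, then $D_i(y)=0$ and $\Psi_i(y,0) \leq J_i(0)$ because $y<\eta<\hat{x}_i$. Otherwise $D_i(y) \leq t'-s_i(t')$ and $y \geq \eta+s_i(t')-\xi$, so that $\Psi_i(y,D_i(y)) \leq J_i(t')+L\xi$. Now apply Proposition 2(i) and \eqref{eq:J}.

Let $\Delta \triangleq \eta/4$, which is a multiple of $\xi$. We show that $x_i \geq s_i(k\Delta)$ for all $i$ after round $k$, as long as $k\Delta \leq T_\eta$. If $x<\Delta$, then $x+3\xi \leq \eta/2$, and the net benefit is at most $f_i(\eta/2)-\kappa_i\eta/2+4L\eta^2$. By (a) with $t=0$, the peer can always obtain $f_i(\eta)-\kappa_i\eta-4L\eta^2$. This is strictly more for small $\eta$, because $f_i'(0)>\kappa_i$. Thus $x_i \geq \Delta \geq s_i(\Delta)$ after the first round.

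Suppose that the claim holds after round $k \geq 1$, and consider a strategy with $x<s_i((k+1)\Delta)$. Then
\begin{align*}
x+3\xi < s_i((k-1)\Delta)+2\Delta+3\xi \leq s_i((k-1)\Delta)+\eta.
\end{align*}
By (b), this strategy yields at most $J_i((k-1)\Delta)+5L\xi$. By (a), another strategy yields at least $J_i(k\Delta)-4L\xi$ against all remaining profiles. By \eqref{eq:J}, the difference is at least $\gamma\eta/4-9L\eta^2$, which is positive for small $\eta$. Hence the strategy is deleted in round $k+1$. Finally, (a) with $t=T_\eta$ gives \eqref{eq:guar}.
\end{IEEEproof}

We now show that paths of this kind reach the whole core. Let the peers have common costs $\kappa$, $\delta$, $\sigma$ and possibly different benefit functions. Define $\kappa_0 \triangleq \kappa-\delta-\sigma$ and $m_i(t) \triangleq [f_i'(t)-\delta-\sigma]^+$. The efficient total production $X^*$ is the unique solution of $\sum_i m_i(X^*)=\kappa_0$. We say that \emph{full consumption is efficient} if $f_i'(X^*) \geq \delta+\sigma$ for all $i$. This is automatic when the peers are identical and when $\delta=\sigma=0$.

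Let $v(\mathcal{S})$ be the largest total utility that a coalition $\mathcal{S}$ can attain on its own in the CPS game. The core consists of the utility profiles that distribute the value of the grand coalition and give every coalition $\mathcal{S}$ at least $v(\mathcal{S})$.

\begin{proposition}
Suppose that the peers have common costs and that full consumption is efficient. Then the core is nonempty, and every utility profile in it is attained by an allocation that public codes secure. The packets of each of these codes occupy at most $h(X^*)$ units in total.
\end{proposition}

\begin{IEEEproof}
If the members of $\mathcal{S}$ produce $X$ in total and consume $c_i \leq X$, their total utility is
\begin{align*}
\sum_{i \in \mathcal{S}} [f_i(c_i)-(\delta+\sigma)c_i] - \kappa_0 X \leq \int_0^X \Big[ \sum_{i \in \mathcal{S}} m_i(t)-\kappa_0 \Big] dt.
\end{align*}
The integrand is nonincreasing and is negative beyond $X^*$. For $X \leq X^*$, equality holds when all members consume $X$. Therefore
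\begin{align*}
v(\mathcal{S}) = \int_0^{X^*} v_t(\mathcal{S}) \, dt, \quad \textrm{where } v_t(\mathcal{S}) \triangleq \Big[ \sum_{i \in \mathcal{S}} m_i(t)-\kappa_0 \Big]^+.
\end{align*}
Each $v_t$ is a convex function of a sum of nonnegative weights, so $v_t$ and $v$ are convex games. The core of a convex game is the convex hull of its vectors of marginal contributions, one for each ordering of the players \cite{shapley}. In particular, it is nonempty.

Write a given point of the core as such a convex combination, and apply the same weights to the marginal contributions in $v_t$. This represents the point as $\int_0^{X^*} \phi(t) dt$, where $\phi$ is continuous, $0 \leq \phi_i \leq m_i$, and $\sum_i \phi_i = \sum_i m_i-\kappa_0$. Define a path on $[0,X^*]$ by
\begin{align*}
s_i'(t) = \frac{\sigma+m_i(t)-\phi_i(t)}{\kappa_0+N\sigma},
\end{align*}
and extend it arbitrarily. These slopes are nonnegative and sum to one. Since $\kappa_0+N\sigma = \kappa-\delta+(N-1)\sigma$,
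\begin{align} \label{eq:phi}
f_i'(t) - \delta - [\kappa-\delta+(N-1)\sigma] s_i'(t) = \phi_i(t) \geq 0.
\end{align}
Consider the allocation in which peer $i$ produces $x_i^o=s_i(X^*)$ and downloads all other content. Integrating \eqref{eq:phi} shows that its utilities $v_i^o$ form the given point of the core.

For small $\alpha>0$, let $\tilde{s}_i(t) \triangleq s_i(t+\alpha)-s_i(\alpha)$ and $T \triangleq X^*-\alpha$. By strict concavity, $f_i'(t)-f_i'(t+\alpha)$ is bounded away from zero on $[0,T]$. Hence \eqref{eq:phi} implies \eqref{eq:slope} for $\tilde{s}$. Use the chain layout for $\tilde{s}$ with length $T_\eta$ and the codes of Proposition 2.

For large $M$, all packets are complete after the rounds of Proposition 3. From then on, the net benefit of a strategy is the same against all remaining profiles. One more round therefore deletes every strategy that yields less than \eqref{eq:guar}, with $\tilde{s}$ in place of $s$. The upload cost of peer $i$ is at most $\sigma(N-1)\tilde{s}_i(T_\eta) \leq \sigma(N-1)x_i^o$. As $\eta$ and then $\alpha$ tend to zero, the resulting lower bounds on production and utility tend to $x_i^o$ and $v_i^o$.

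Finally, since $\xi \leq \eta$, the depth of a packet is at least the total size of the pieces up to and including its own. Thus $\sum_p e_p h'(w_p) \leq h(T_\eta) \leq h(X^*)$.
\end{IEEEproof}

The incentive therefore requires no extra bandwidth: all packets together are no longer than the entropy of the efficient amount of content.

\emph{Remark.} Multiplying the utility of a peer by a positive constant does not affect dominance. When $\delta_i=\sigma_i=0$ for all $i$, Proposition 4 thus applies to arbitrary production costs after dividing each utility by $\kappa_i$. The allocations obtained maximize $\sum_i v_i/\kappa_i$ and are Pareto efficient.

The designer in Proposition 4 needs the utility functions to choose the path and its length. For identical peers the path can be symmetric, and if upload is free the choice of length can be left to the peers.

\begin{proposition}
There is a sequence of public codes, one for each $M$ and depending only on $N$ and the statistics of content, with the following property. If the peers are identical and $\sigma=0$, then for every $\epsilon>0$ and all sufficiently large $M$, each peer obtains at least $f^*(\beta)-\epsilon$ at every Nash equilibrium.
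\end{proposition}

\begin{IEEEproof}
Let $s_i(t)=t/N$. For each multiple $n$ of four, take the chain layout with lead $1/n$ and length $n$, and apply Proposition 2 with $\bar{x}=n$ to obtain errors $\epsilon_M^{(n)}$. Let $n$ grow with $M$ so slowly that $n^2\epsilon_M^{(n)} \rightarrow 0$. These choices do not involve the utility function. For any fixed utility function, the bounds of Proposition 2 hold for all large $M$.

Since $\delta+(\kappa-\delta)/N=\beta$, condition \eqref{eq:slope} holds for every $T<X^*$. By Proposition 3, each peer can obtain $f(T_\eta)-\beta T_\eta-2L\eta$ against the equilibrium strategies of the others, so it obtains at least this much. Let $M \rightarrow \infty$ and then $T \rightarrow X^*$.
\end{IEEEproof}

\section{Addressed Codes}

When costs differ across peers, or when only some links are available, a desirable allocation may give different peers different content. We now let each packet have a single receiver and call such a code \emph{addressed}. Receivers are fixed in advance and do not depend on behavior.

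\begin{proposition}
Every allocation with $v_i^o>f_i^*(\kappa_i)$ for all $i$ is secured by addressed codes. These codes offer at most $z_{ij}^o$ units of traffic from peer $j$ to peer $i$, where $z_{ij}^o$ is the transfer in the allocation.
\end{proposition}

The proof, in Appendix B, gives each peer a staircase of thresholds that leads from autarky to its target. Each stair is made only slightly more attractive than the previous one, and it uses only content that earlier rounds of deletion have shown the others to produce. The bound on traffic makes the result applicable to any network topology that supports the allocation.

\emph{Remark.} Utilities are concave in the allocation. Hence, if some allocation satisfies the strict inequalities, every allocation with $v_i^o \geq f_i^*(\kappa_i)$ for all $i$ is a limit of such allocations and is secured as well. For identical peers, this covers all the participation-efficient allocations that \cite[Prop. 7]{park} supports in the infinitely repeated game.

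When transfer is free, no more can be achieved even with monitoring. Consider any scheme without money in which participation is voluntary and production levels are chosen independently of the states, labels, and readings. By Jensen's inequality, peer $i$ obtains at most $f_i(\sum_j E[x_j])-\kappa_i E[x_i]$, and it obtains at least $f_i^*(\kappa_i)$. Full sharing of the autarkic production levels satisfies the strict inequalities. By the remark, addressed codes therefore secure utilities at least as high as those of the scheme.

\section{Numerical Illustration}

We use the file model, scaled so that $f(c)=1-e^{-c}$, with the costs $\kappa=0.3$, $\delta=0.0025$, and $\sigma=0.01$ of \cite{park}. Here $h(c)=1-e^{-c}$ and $f^*(\alpha)=1-\alpha+\alpha\ln\alpha$ for $\alpha \leq 1$. Table II compares average utility in autarky, under enforced full sharing as computed from \cite[Prop. 9]{park}, and under the public codes of Proposition 4 in the limit of many items.

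\begin{table}[h]
\caption{Average individual utility in the file model.}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $N=2$ & $N=10$ & $N=50$ & $N=100$ \\
\hline \hline
Autarky & 0.339 & 0.339 & 0.339 & 0.339 \\
\hline
Enforced full sharing & 0.507 & 0.571 & 0.206 & 0 \\
\hline
Public code (guaranteed) & 0.554 & 0.827 & 0.909 & 0.920 \\
\hline
\end{tabular}
\end{table}

Without coding, production stops altogether in a large network, whereas with coding the guarantee increases with the number of peers. For $N=10$, the efficient production is $X^*=3.188$ units, and the packets that carry it occupy at most $h(X^*)=0.959$ units.

\section{Conclusion and Future Directions}

We have shown that the inefficiency of enforced full sharing depends on the format of shared content. When content consists of many redundant readings, removing the redundancy makes the data of a peer its key to the data of others. Under the conditions of Propositions 4 and 6, this secures the core with public packets and every allocation above autarky with addressed packets, in one play and without evaluating any contribution.

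Our assumptions point to several open problems. First, the results are asymptotic in the number of items for a fixed number of peers, and we have not determined how many items are needed. Decoding amounts to solving linear equations in the file model, but our decoder is not computationally efficient in general. Second, a chain relies on exact knowledge of the statistics of content and can be broken by a peer that fails. It would be useful to know how much tolerance to failures is compatible with incentives. Third, our peers act individually, produce before they download, and choose only how many draws to make. Coalitions that pool readings outside the protocol and peers that direct their draws to chosen items require a separate analysis.

\appendices

\section{Properties of the Entropy Function}

Let $Y_1,Y_2,\ldots$ be readings of one item, and let $\pi_n(c) \triangleq e^{-c}c^n/n!$. Differentiating the series for $h$ and using exchangeability gives
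\begin{align*}
b h'(c) &= \sum_{n \geq 0} \pi_n(c) H(Y_{n+1}|Y_1,\ldots,Y_n),\\
b h''(c) &= -\sum_{n \geq 0} \pi_n(c) I(Y_{n+1};Y_{n+2}|Y_1,\ldots,Y_n).
\end{align*}
Since $f_i'(0)>0$, a single reading is informative, so $W(y|\theta)$ has positive variance for some $y$. This variance equals $\Pr[Y_1=Y_2=y]-\Pr[Y_1=y]^2$. Hence $H(Y_1) \geq I(Y_1;Y_2)>0$, and the terms with $n=0$ show that $h'>0$ and $h''<0$. Also $h' \leq 1$, because a reading has $b$ bits.

Now take two disjoint collections of pieces, with total sizes $c$ and $e$. Let $V$ consist of the labels and the readings of the first collection, and let $U$ be the readings of the second. Then $-\log_2 P(U|V)$ is a sum over items of independent and identically distributed nonnegative terms with mean $b[h(c+e)-h(c)]$. Therefore
\begin{align} \label{eq:lln}
-\frac{1}{Mb} \log_2 P(U|V) \rightarrow h(c+e)-h(c) \quad \textrm{in probability}.
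\end{align}
Adding one state $\theta_m$ to $V$ changes only the term of item $m$, whose mean remains at most $be$. Thus \eqref{eq:lln} still holds, and by symmetry it holds uniformly in $m$.

\section{Proofs of Propositions}

\noindent \textbf{Proof of Proposition 2.} Choose all entries of all matrices independently and uniformly. For two distinct strings of the same length, the first $\ell$ bits of their hashes then agree with probability $2^{-\ell}$. Let $\mathcal{G}$ be the finite set consisting of all thresholds and all multiples of $\xi$ in $[0,\bar{x}+\xi]$.

Below we identify finitely many nonnegative error terms, whose number does not depend on $M$. They do not involve payoffs or costs, and their expectations over the matrices tend to zero. For each $M$, fix matrices for which the sum of these terms is at most its expectation, and let $\epsilon_M$ be this sum plus $1/M$. The effect of these errors on the net benefit of peer $i$ will be at most $(2\max|g_i|+\kappa_i)\epsilon_M$. We take $\epsilon_M/\xi$ small enough that this is at most $f_i'(0)\xi$ for every $i$. From now on we fix a receiver and omit its index.

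\emph{Part (ii).} Let $x'$ be the largest point of $\mathcal{G}$ not exceeding $x$. Then $x-x' \leq \xi$, and $x' \geq \tau_l$ if $l \geq 1$. Let $d$ attain the maximum in $\Psi(x,E_l)$, and let $k \leq l$ be the largest index with $E_k \leq d$, so that $d-E_k \leq \xi$. The peer produces $\lceil Mx' \rceil/M$ and uses only its readings up to $x'$. For each $p \leq k$, it downloads $\lfloor Mb \, e_p h'(x'+E_{p-1}) \rfloor$ bits of packet $p$. These bits are available because $x'+E_{p-1} \geq w_p$.

By strict concavity of $h$, there is $R$ with
\begin{align*}
h(x'+E_p)-h(x'+E_{p-1}) < R < e_p h'(x'+E_{p-1}).
\end{align*}
Given the labels, its own readings, and pieces $1,\ldots,p-1$, the peer lists the values of piece $p$ that have conditional probability at least $2^{-MbR}$ and picks one that matches the downloaded bits. The list has at most $2^{MbR}$ entries. By \eqref{eq:lln}, it contains the true value with probability tending to one. By the union bound, the probability that another entry matches tends to zero. These decoding error probabilities, for all receivers, all $x' \in \mathcal{G}$, and all $p$ with $\tau_p \leq x'$, are our first error terms.

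Up to these errors, the peer obtains the benefit $f(x'+E_k)$. Its download is at most
\begin{align*}
\sum_{p \leq k} e_p h'(x'+E_{p-1}) &\leq h(x'+E_k)-h(x') + \xi \sum_{p \leq k} [h'(x'+E_{p-1})-h'(x'+E_p)]\\
&\leq h(x'+E_k)-h(x')+\xi.
\end{align*}
Its net benefit is therefore at least $\Phi(x',E_k)-\delta\xi-f'(0)\xi \geq \Psi(x,E_l)-3L\xi$.

\emph{Part (i).} Choose $\zeta>0$ such that $2n\zeta \leq \xi$ and
\begin{align} \label{eq:zeta}
\zeta < e_l [h'(y+E_l)-h'(y+E_l+\xi)] \quad \textrm{for all } y \in \mathcal{G} \textrm{ and } 1 \leq l \leq n.
\end{align}
Consider a strategy that produces $x$ and downloads $Mb\,r_l$ bits of packet $l$. Let $x'$ be the smallest point of $\mathcal{G}$ not below $x$, and let $r_l' \triangleq \min\{\zeta\lceil r_l/\zeta \rceil, e_l h'(w_l)\}$. The vector $(x',r')$ ranges over a finite set that does not depend on $M$. Give the peer its readings up to $x'$ and the first $\lfloor Mb\,r_l' \rfloor$ bits of each packet, computed as if the packet were complete. For fixed strategies of the other peers, its actual information is a function of this information. It suffices to bound the benefit attainable from the latter.

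For a set $S$ of packets, write $e(S)$ and $r'(S)$ for the sums over $S$. Let $S$ maximize
\begin{align*}
r'(S)+\zeta|S|-h(x'+e(S)),
\end{align*}
and let $c \triangleq x'+e(S)$. Comparing $S$ with the empty set gives
\begin{align} \label{eq:paid}
h(c)-h(x') \leq r'(S)+\zeta|S| \leq \sum_{l} r_l + \xi.
\end{align}
Comparing it with $S \cup A$, for nonempty $A$ disjoint from $S$, gives
\begin{align} \label{eq:short}
h(c+e(A))-h(c) \geq r'(A)+\zeta.
\end{align}
If $S$ is nonempty, let $l$ be its last element. Comparing $S$ with $S \setminus \{l\}$ gives
\begin{align*}
r_l'+\zeta \geq h(c)-h(c-e_l) \geq e_l h'(x'+E_l).
\end{align*}
If $\tau_l \geq x'+2\xi$, then $w_l \geq x'+E_l+\xi$ and $r_l' \leq e_l h'(x'+E_l+\xi)$, which contradicts \eqref{eq:zeta}. Hence $\tau_l<x+3\xi$. As the layout is ordered, we conclude, also when $S$ is empty, that
\begin{align} \label{eq:size}
e(S) \leq D(x+3\xi).
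\end{align}

Next we show that the packets outside $S$ are useless even if the pieces in $S$ are revealed. Let $V$ consist of the labels, the readings of the peer up to $x'$, and the pieces in $S$. Let $B$ be the string of bits that the peer holds from packets outside $S$. Denote its length by $\ell$ and the number of its bits that come from a set $A$ of packets by $\ell(A) \leq Mb\,r'(A)$.

Fix an item $m$ and condition on $(V,\theta_m)$. Let $P$ be the conditional distribution of the tuple of pieces outside $S$. Restrict $P$ to the tuples $u$ whose marginal probabilities satisfy
\begin{align*}
P(u_A) \leq 2^{-Mb(r'(A)+\zeta/2)} \quad \textrm{for all nonempty $A$ disjoint from $S$},
\end{align*}
and let $\mu$ be the remaining mass. By \eqref{eq:lln} and \eqref{eq:short}, $E[\mu] \rightarrow 1$ uniformly in $m$. Let $Q$ be the image of the restricted measure under the map from pieces to $B$. Two tuples that agree exactly on $A$ have the same image with probability $2^{\ell(A)-\ell}$. For nonempty $A$, the pairs of tuples that agree on $A$ have total mass at most $2^{-Mb(r'(A)+\zeta/2)}$. Averaging over the matrices, we obtain
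\begin{align*}
E \sum_{z \in \{0,1\}^\ell} Q(z)^2 \leq 2^{-\ell} \left( \mu^2+2^{n-Mb\zeta/2} \right).
\end{align*}
By the Cauchy--Schwarz inequality, $E\sum_z |Q(z)-\mu 2^{-\ell}| \leq 2^{n/2-Mb\zeta/4}$.

Now compare the distribution of $(V,\theta_m,B)$ with the one in which $B$ is replaced by independent uniform bits. The expected $L^1$ distance between them is at most $2(1-E[\mu])+2^{n/2-Mb\zeta/4}$, which tends to zero. These distances, averaged over $m$ and taken for all receivers and all $(x',r')$, are our remaining error terms.

With independent bits in place of $B$, the highest expected payoff on item $m$ is $f(c)$, because readings of other items are independent of $\theta_m$. Hence the benefit of the peer is at most $f(c)+f'(0)\xi$. By \eqref{eq:paid} and $x \geq x'-\xi$, its net benefit is at most
\begin{align*}
\Phi(x',e(S)) + [\kappa+\delta+f'(0)]\xi \leq \Phi(x+3\xi,e(S))+4L\xi.
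\end{align*}
Together with \eqref{eq:size}, this proves (i).\hfill$\blacksquare$

\bigskip
\noindent \textbf{Proof of Proposition 6.} Write $a_i \triangleq x_i^o$, $z_{ij} \triangleq z_{ij}^o$, and $d_i \triangleq \sum_{j \neq i} z_{ij}$. Let
\begin{align*}
\bar{v}_i \triangleq f_i(a_i+d_i)-\kappa_i a_i-\delta_i d_i \geq v_i^o > f_i^*(\kappa_i).
\end{align*}
Fix $\Lambda \in (0,1)$. For an integer $K$ and $0 \leq k \leq K$, define
\begin{align*}
\lambda_k &\triangleq k\Lambda/K, & q_{i,k} &\triangleq (1-\lambda_k) f_i^*(\kappa_i)+\lambda_k \bar{v}_i,\\
\tau_{i,0} &\triangleq \min\{\hat{x}_i,a_i\}, & y_{i,k} &\triangleq (1-\lambda_k)\tau_{i,0}+\lambda_k a_i.
\end{align*}
The numbers $q_{i,k}$ increase strictly with $k$. For $k<K$ we have $y_{j,k}-\lambda_{k+1}a_j \geq (1-\Lambda)\tau_{j,0}-a_j/K$. We can thus choose $K$ large and $\eta>0$ small so that
\begin{align} \label{eq:supply}
y_{j,k}-\eta \geq \lambda_{k+1} a_j \quad \textrm{whenever } a_j>0 \textrm{ and } k<K.
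\end{align}

\emph{Thresholds.} We omit the index $i$. If $\tau_{k-1}=a$, let $\tau_k \triangleq a$. Otherwise $\tau_0=\hat{x}$, and concavity gives
\begin{align*}
\Psi(y_k,\lambda_k d) \geq f(y_k+\lambda_k d)-\kappa y_k-\delta\lambda_k d \geq q_k.
\end{align*}
In this case, let $\tau_k$ be the larger of $\tau_{k-1}$ and the largest $x \in [0,a]$ with $\Psi(x,\lambda_k d) \geq q_k$. In both cases $y_k \leq \tau_k \leq a$. By construction and continuity, for $k \geq 1$,
\begin{align}
\Psi(\tau_k,\lambda_k d) &\geq q_k && \textrm{if } \tau_k>\tau_{k-1}, \label{eq:up}\\
\Psi(x,\lambda_k d) &\leq q_k && \textrm{if } \tau_k \leq x<a. \label{eq:down}
\end{align}
Moreover, $\Psi(x,0) \leq q_0$ for all $x$.

\emph{Layout.} Batch $k$ of receiver $i$, for $1 \leq k \leq K$, consists of the interval $(\lambda_{k-1}z_{ij},\lambda_k z_{ij}]$ of each other peer $j$, cut into pieces of size at most $\xi \leq \eta/6$. List the batches in order, and choose depths so that every packet of batch $k$ has threshold $\tau_{i,k}$. The layout is ordered, and it offers at most $z_{ij}$ units from $j$ to $i$. Use the codes of Proposition 2 with $\bar{x}=\max_i a_i$ and $M$ large.

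\emph{Deletion.} We claim that, if $\xi$ is small enough, then $x_i \geq \tau_{i,k}-\eta$ for all $i$ after $k+1$ rounds. For $k=0$, a strategy with $x<\tau_0-\eta$ has $x+3\xi \leq \tau_0-\eta/2$ and $D(x+3\xi)=0$. Since $\Psi(\cdot,0)$ is strictly increasing on $[0,\hat{x}]$, this strategy yields at most $\Psi(\tau_0-\eta/2,0)+4L\xi$. The peer can always obtain $\Psi(\tau_0,0)-4L\xi$, which is strictly more for small $\xi$.

Let $k \geq 1$ and assume the claim for $k-1$. By \eqref{eq:supply}, every peer $j$ produces at least $\lambda_k a_j \geq \lambda_k z_{ij}$, so the first $k$ batches of every receiver are complete. If $\tau_k=\tau_{k-1}$, there is nothing to prove. Otherwise, by \eqref{eq:up}, the peer can obtain $q_k-4L\xi$. A strategy with $x<\tau_k-\eta$ has $y \triangleq x+3\xi<\tau_k \leq a$. Thus $D(y)=\lambda_l d$ for some $l<k$, where $l=0$ or $\tau_l \leq y$. By \eqref{eq:down} and the bound for $l=0$, the strategy yields at most $q_{k-1}+4L\xi$. It is deleted provided that $8L\xi<q_k-q_{k-1}$. This proves the claim.

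After $K+1$ rounds, all packets are complete and $x_i \geq y_{i,K}-\eta \geq \Lambda a_i-\eta$. The net benefit of a strategy no longer depends on the remaining strategies of the others. All thresholds of peer $i$ are at most $a_i$, so one more round leaves only strategies with net benefit at least
\begin{align*}
\Psi_i(a_i,\Lambda d_i)-4L\xi \geq f_i(a_i+\Lambda d_i)-\kappa_i a_i-\delta_i\Lambda d_i-4L\xi.
\end{align*}
The upload cost of peer $i$ is at most $\sigma_i\sum_{j \neq i} z_{ji}$. Taking $\Lambda$ close to one and $\eta$ and $\xi$ small completes the proof.\hfill$\blacksquare$

\end{document}
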